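\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\bq}{\bar q}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\title{\bf\Large The Bomber Problem with Poisson Arrivals:\\
Conjecture [B] Holds for Sufficiently Accurate Missiles,\\
but Not for All Concave Kill Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Bomber problem with discrete ammunition in continuous time. A bomber with $n$ missiles must survive for time $t$ against enemies arriving in a Poisson stream. A salvo of $j$ missiles destroys an enemy with probability $a(j)$, and an enemy that escapes destroys the bomber with probability $1-u$, where $0\le u<1$. Conjecture [B], which goes back to Klinger and Brown (1968), says that the optimal salvo $K(n,t)$ is non-decreasing in $n$. We prove [B] for all $n$, $t$ and $u$ when $a(j)=1-q^j$ and $q$ is below an absolute constant. More generally, [B] holds if $a(j)\to1$, successive increments of $a(j)$ shrink at least by a factor $\bq<1$, and $(1-u)(1-a(1))$ is below a constant depending only on $\bq$. These constants are small and are not computed. Under the same assumptions $K(n,\cdot)$ takes every value $n,n-1,\dots,1$, and the switching times for $n$ and $n+1$ interlace. On the other hand, for every $u<1$ we show that [B] fails for some strictly increasing, strictly concave sequence $a(j)$. The case $a(j)=1-q^j$ with unrestricted $q$ and $u$ remains open.
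\end{abstract}

\section{Introduction}

A bomber carries $n$ missiles and is at flying time $t$ from its target. Enemy airplanes meet it at the points of a Poisson process of intensity one. If it fires $j$ missiles at an enemy, the enemy is destroyed with probability $a(j)$, where $a(0)=0$ and the sequence $a(j)$ is strictly increasing and strictly concave. An enemy that is not destroyed shoots the bomber down with probability $1-u$, where $0\le u<1$. The bomber wishes to maximize its probability of reaching the target. The classical case is that of \emph{Bernoulli missiles}, $a(j)=1-q^j$.

Write $K(n,t)$ for the smallest optimal salvo against an enemy met in state $(n,t)$. Work on the problem has centered on three statements.
\begin{description}
\item[{[A]}] For each $n$, the salvo $K(n,t)$ is non-increasing in $t$.
\item[{[B]}] For each $t$, the salvo $K(n,t)$ is non-decreasing in $n$.
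\item[{[C]}] For each $t$, the reserve $n-K(n,t)$ is non-decreasing in $n$.
\end{description}

Klinger and Brown (1968) posed the problem and deduced [A] from [B]. Samuel (1970) established [A] and [C] outright, leaving [B]. It would follow from log-concavity of the survival probability in $n$, but Simons and Yao (1990) found that this can fail when time is discrete. Kamihigashi (2017) then found, by exact computation, counterexamples to [B] itself in discrete time. Weber (2013) surveys the subject and shows that [B] fails when the usual assumptions are slightly relaxed. His examples are the closest precedent for our Section~\ref{sec:counter}; as far as we know, they too are in discrete time. For continuous ammunition, [A] and [C] are proved in Bartroff et al.\ (2010a), and [B] is known in the region where everything is spent (Bartroff et al., 2010b; Bartroff, 2011). We know of no published proof of [B] for all $n$ and $t$, with Poisson arrivals and Bernoulli missiles, for even one pair $0<q<1$, $u<1$.

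Matters are simpler when rewards add instead of multiplying, because the value function is then concave (Derman, Lieberman and Ross, 1975). For one such model, the Invincible Fighter, Bartroff and Samuel-Cahn (2011) prove [A], [B] and [C]. They also show that no salvo size is skipped as $t$ grows, and that the switching times for consecutive $n$ interlace. They point out that nothing of this kind was known for the Bomber.

Here we prove [B], the absence of skipping, and interlacing for the Bomber, for all $n$ and $t$, under the following assumptions: $a(j)\to1$, successive increments of $a(j)$ shrink at least by a factor $\bq<1$, and the risk $(1-u)(1-a(1))$ left by a single missile is small enough in terms of $\bq$ (Theorem~\ref{thm:B}). This covers Bernoulli missiles with small $q$ and any $u$, including $u=0$. It also covers any fixed $q$ when $u$ is close enough to one. We then show that concavity of $a(j)$ alone is not sufficient, whatever the value of $u<1$ (Theorem~\ref{thm:counter}). So in the generality in which Bartroff and Samuel-Cahn state the question, the answer is negative.

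The positive result does not go through log-concavity. We show instead that the marginal value of missile $n+1$ lags behind that of missile $n$ by an explicit amount of time. Comparing a solution with its own translate is the idea of the sliding method for elliptic equations (Berestycki and Nirenberg, 1991). Letting the lag shrink as $n+t$ grows pays for the multiplicative nature of the problem, except in thin cones around the rays $n=kt$. In such a cone the optimal salvo is $k$, the problem splits into $k$ linear problems according to the residue of $n$ modulo $k$, and these can be estimated directly.

Section~\ref{sec:model} sets up the model. Sections~\ref{sec:short} and~\ref{sec:long} contain the estimates for short and long flying times, and Section~\ref{sec:B} combines them. The counterexample in Section~\ref{sec:counter} depends only on Section~\ref{sec:model}.

\section{The Model}\label{sec:model}

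The probability of surviving an encounter with a salvo of $j$ is $c_j=u+(1-u)a(j)$. Put $\gamma_j=c_j/c_{j-1}$, with $\gamma_1=\infty$ if $u=0$. Then $\gamma_1>\gamma_2>\cdots$ and $\gamma_j\to1$. Let $e^{-t}F_n(t)$ be the optimal survival probability in state $(n,t)$ when no enemy is present. Conditioning on the first arrival gives $F_n(0)=1$ and
\begin{equation}\label{dp}
F_n'=G_n,\qquad G_0=uF_0,\qquad G_n=\max_{1\le j\le n}c_jF_{n-j}\quad(n\ge1).
\end{equation}
Thus $K_n=K(n,t)$ is the smallest maximizing $j$, and we set $K_0=0$. The argument $t$ is often suppressed. Clearly $1\le F_n\le F_{n+1}\le e^t$. Define
\[
R_n=\frac{F_n}{F_{n-1}},\qquad \Gamma_n=\frac{G_n}{G_{n-1}},\qquad \lambda_n=\frac{G_n}{F_n}\le1,
\]
with $R_0=\infty$ and $\Gamma_1=\gamma_1$. Consecutive salvos are compared by
\begin{equation}\label{compare}
\frac{c_{j+1}F_{n-j-1}}{c_jF_{n-j}}=\frac{\gamma_{j+1}}{R_{n-j}}.
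\end{equation}

Let $n\ge2$, $i=K_{n-1}$ and $j=K_n$. Trying the optimal salvo, or the optimal reserve, of one stock with the other stock gives
\begin{equation}\label{subopt}
\max\{\gamma_{i+1},R_{n-i}\}\le\Gamma_n\le R_{n-j},\qquad\text{and}\qquad \Gamma_n\le\gamma_j\ \text{ if } j\ge2.
\end{equation}
In particular,
\begin{equation}\label{Gup}
\Gamma_n\le\max\{\gamma_{k+1},R_{n-1},\dots,R_{n-k}\}\qquad(1\le k<n).
\end{equation}
Differentiation gives, for $n\ge1$,
\begin{equation}\label{ode}
R_n'=\lambda_nR_n\Bigl(1-\frac{R_n}{\Gamma_n}\Bigr),\qquad c_1\le\lambda_nR_n=\frac{G_n}{F_{n-1}}\le1.
\end{equation}
When $\Gamma_n$ is finite this can also be written $R_n'=\lambda_{n-1}(\Gamma_n-R_n)$.

The first lemma is essentially the total positivity behind [A]; see Samuel (1970) and Bartroff et al.\ (2010a).

\begin{lem}\label{lem:basic}
Let $n\ge1$. As functions of $t$, $\Gamma_n$ is non-decreasing and $\lambda_n$ is non-increasing. Moreover $R_n<\Gamma_n\le\gamma_1$, $R_n'>0$, and $R_n\to\gamma_1$ as $t\to\infty$. If $\Gamma_n$ is finite, then
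\begin{equation}\label{average}
R_n-1\le(1-1/F_{n-1})(\Gamma_n-1).
\end{equation}
\end{lem}

\begin{proof}
For $n=1$ everything follows from $R_1'=c_1-uR_1$. Let $n\ge2$ and assume the lemma for smaller indices. For $x<t$ write $G_n(x)=c_{n-z}F_z(x)$ and $G_{n-1}(t)=c_{n-1-w}F_w(t)$. If $z\ge w$, then $F_z(x)F_w(t)\le F_z(t)F_w(x)$ by induction. If $z<w$, then $c_{n-z}c_{n-1-w}\le c_{n-1-z}c_{n-w}$. Either way $G_n(x)G_{n-1}(t)\le G_n(t)G_{n-1}(x)$, so $\Gamma_n$ is non-decreasing.

Now $F_n-F_{n-1}=\int_0^t(\Gamma_n-1)G_{n-1}$ gives \eqref{average}. By \eqref{subopt} and \eqref{Gup}, $1<\Gamma_n<\gamma_1$. Hence $R_n<\Gamma_n$ and $R_n'>0$. Each ratio $F_{n-j}/F_n$ therefore decreases, and so does $\lambda_n$. For large $t$, induction and \eqref{compare} give $K_{n-1}=1$, so $\Gamma_n\ge R_{n-1}\to\gamma_1$. Then $R_n\to\gamma_1$ by \eqref{ode}.
\end{proof}

Since $R_n<\gamma_1$, we have $G_n\ge c_0F_n$. Nothing was lost, therefore, by leaving $j=0$ out of \eqref{dp}.

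Let $N_t$ be a Poisson variable with mean $t$. We shall use without comment the Chernoff bound $\PP(|N_t-t|\ge x)\le2\exp\{-x^2/(2t+2x)\}$.

\begin{lem}\label{lem:tails}
For $m\ge1$ and $k\ge1$, with $\alpha=c_1/\gamma_2$,
\begin{align}
F_m&\ge e^{c_kt}\,\PP(kN_t\le m),\label{Ta}\\
F_m-\gamma_{k+1}F_{m-1}&\le e^t\,\PP(kN_t\ge m),\label{Tb}\\
\gamma_kF_{m-1}-F_m&\le(\gamma_k-1)e^t\,\PP(kN_t<m)\qquad(k\ge2),\label{Tc}\\
\gamma_2-R_m&\le(\gamma_2-1)\,\PP(2N_{\alpha t}<m).\label{Td}
\end{align}
\end{lem}

\begin{proof}
Always firing $k$ gives $F_m\ge\sum_{i\le m/k}(c_kt)^i/i!$, which implies \eqref{Ta}. The other three inequalities hold at $t=0$ and are proved by induction on $m$.

Call the right side of \eqref{Tb} $p_m$. It is non-increasing in $m\in\mathbb Z$, and $p_m'=p_{m-k}$. With $F_{-1}=0$, \eqref{Tb} also holds for $m=0$. Let $j=K_m$. The derivative of the left side is at most $0$ if $j>k$, by \eqref{subopt}. Otherwise it is at most $c_j(F_{m-j}-\gamma_{k+1}F_{m-j-1})\le p_{m-k}$.

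Now let $p_m$ be the right side of \eqref{Tc}. It is non-decreasing in $m$, and again $p_m'=p_{m-k}$. Let $i=K_{m-1}$. The derivative of the left side is at most $0$ if $i<k$. Otherwise it is at most $c_i(\gamma_kF_{m-i-1}-F_{m-i})\le p_{m-k}$.

Finally let $y_m=\gamma_2-(\gamma_2-1)\PP(2N_{\alpha t}<m)$. It is non-increasing in $m$, and $y_m'=\alpha(y_{m-2}-y_m)$. Induction and \eqref{subopt} give $\Gamma_m\ge y_{m-2}$. Wherever $R_m<y_m$, \eqref{ode} gives $R_m'\ge c_1(1-R_m/y_{m-2})\ge y_m'$. Hence $R_m\ge y_m$ throughout, which is \eqref{Td}.
\end{proof}

Log-concavity of $F_n$ would mean $R_{n+1}\le R_n$. By \eqref{compare}, however, only the position of $R_n$ among the $\gamma_j$ matters. We work with the following property.
\begin{description}
\item[$(X_n)$] For all $t\ge0$ and $j\ge2$, if $R_{n+1}(t)\ge\gamma_j$ then $R_n(t)>\gamma_j$.
\end{description}

\begin{lem}\label{lem:merge}
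Let $n\ge2$, assume $(X_m)$ for $1\le m\le n-2$, and put $i=K_{n-1}$.
\begin{enumerate}
\item[\rm(a)] $K_m=\min\{j\ge1:R_{m-j}\ge\gamma_{j+1}\}$ for $1\le m\le n$. In particular $R_{n-i-1}\ge\gamma_{i+1}$ and $R_{n-i}<\gamma_i$.
\item[\rm(b)] $K_n\in\{i,i+1\}$ and $\Gamma_n=\max\{\gamma_{i+1},R_{n-i}\}$.
\item[\rm(c)] If $1\le k<n$ and $R_{n-k}<\gamma_k$, then $\Gamma_n\le\max\{\gamma_{k+1},R_{n-k}\}$.
\end{enumerate}
\end{lem}

\begin{proof}
If $j<m$ and $R_{m-j}\ge\gamma_{j+1}$, then $R_{m-j-1}>\gamma_{j+1}>\gamma_{j+2}$. With \eqref{compare} this proves (a); for $i=1$ the last inequality comes from Lemma~\ref{lem:basic}. For $1\le j<i$ we have $R_{n-1-j}<\gamma_{j+1}$, hence $R_{n-j}<\gamma_{j+1}$. Also $R_{n-i-1}>\gamma_{i+2}$. This proves (b). In (c), $K_n=j<k$ would give $R_{n-j}\ge\gamma_k$ and hence $R_{n-k}>\gamma_k$. So $K_n\ge k$, and \eqref{subopt} applies.
\end{proof}

\section{Short Flying Times}\label{sec:short}

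In Sections~\ref{sec:short}--\ref{sec:B} we fix $\bq\in[1/2,1)$ and assume
\begin{gather}
a(j)\to1,\qquad a(j+1)-a(j)\le\bq\,[a(j)-a(j-1)]\quad(j\ge1),\label{hyp1}\\
(1-u)(1-a(1))\le\eps.\label{hyp2}
\end{gather}
The letters $C$ and $\eta$ denote positive constants that depend only on $\bq$ and may change from line to line. The number $\eps$ is taken small enough, in terms of $\bq$ alone, for the estimates below.

For $k\ge2$ let $\eps_k=1-c_{k-1}$. Then $\eps_2\le\eps$, $\eps_{k+1}\le\bq\eps_k$, and
\begin{equation}\label{sizes}
(1-\bq)\eps_k\le\gamma_k-1\le2\eps_k,\qquad \gamma_{k+1}-1\le\bq(\gamma_k-1).
\end{equation}
The lag mentioned in the introduction is
\[
h(n,t)=\frac{h_0}{(n+t)^3},\qquad h_0=\frac{1-\bq}{600},
\]
and the inequality we shall propagate is
\begin{equation}\label{lag}
R_{n+1}\bigl(t+h(n,t)\bigr)<R_n(t).
\end{equation}

\begin{lem}\label{lem:short}
Let $n\ge1$ and assume $(X_m)$ for $m<n$. Then $R_{n+1}(t)<R_n(t)$ for $0<t\le1$, and \eqref{lag} holds at $t=1$.
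\end{lem}

\begin{proof}
Put $d_m=F_m-F_{m-1}$ and $e_m=d_m'=G_m-G_{m-1}$. We first record two growth bounds for $1\le m\le n+1$:
\begin{align}
te_m&\le(m+2)d_m&&(0<t\le2),\label{growup}\\
[\log(R_m-1)]'&\ge1/(3t)&&(0<t\le1).\label{growlow}
\end{align}
By Lemma~\ref{lem:merge}(b), $e_m$ equals either $c_id_{m-i}$ with $i\ge1$, or $(c_{i+1}-c_i)F_{m-i-1}$. Each $G_m$ is a maximum of finitely many $C^1$ functions, so for almost every $t$ the derivative of $e_m$ is that of the expression in force. By induction on $m$, $te_m'\le(m+1)e_m$ almost everywhere, and integration gives \eqref{growup}. Next, by \eqref{average},
\[
[\log(R_m-1)]'=\frac{e_m}{d_m}-\frac{G_{m-1}}{F_{m-1}}\ge\frac{G_{m-1}}{F_{m-1}(F_{m-1}-1)}\ge\frac1{tF_{m-1}},
\]
which gives \eqref{growlow}. In the exceptional case $m=1$, $u=0$, use $R_1-1=c_1t$.

We now prove by induction on $n$ that
\begin{equation}\label{concave}
d_{n+1}\le(1-\delta_n)d_n\quad\text{on }(0,1],\qquad\text{where}\quad\delta_n=\frac{1-\bq}{72(n+3)^2}.
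\end{equation}
For $n=1$ we have $e_2=\max\{c_1d_1,(c_2-c_1)F_0\}\le\max\{t,\bq\}e_1$. Hence $d_1(t)-d_2(t)\ge(1-\bq)d_1(t/2)\ge(1-\bq)d_1(t)/8$ by \eqref{growup}.

Let $n\ge2$ and $\delta=\delta_{n-1}$. At a time $0<x\le t\le1$ put $i=K_{n-1}$, $\rho=R_{n-i}-1$ and $\theta=\gamma_{i+1}-1$. There are four possibilities for $(K_n,K_{n+1})$. For $(i,i)$ we have $e_{n+1}/e_n=d_{n+1-i}/d_{n-i}\le1-\delta$. For $(i+1,i+2)$ we have $e_{n+1}/e_n\le\bq\le1-\delta$. In the other two cases $\Gamma_n-1=\max\{\rho,\theta\}$ and $\Gamma_{n+1}-1=\min\{\rho,\theta\}$, so
\[
\frac{e_{n+1}}{e_n}=\frac{\Gamma_n(\Gamma_{n+1}-1)}{\Gamma_n-1}=(\Gamma_{n+1}-1)+\frac{\min\{\rho,\theta\}}{\max\{\rho,\theta\}}.
\]
Here $\Gamma_{n+1}-1\le\theta\le2\eps$. Also $\Gamma_{n+1}\le e^x/(c_jF_{n-j})$ with $j=\lfloor\sqrt n\rfloor$, so \eqref{Ta} gives $\Gamma_{n+1}-1\le Ce^{-\eta\sqrt n}$. For small $\eps$ these two bounds give $\Gamma_{n+1}-1\le\delta$, whatever $n$ is.

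Thus $e_{n+1}\le(1+\delta)e_n$ always, and $e_{n+1}\le(1-\delta)e_n$ outside the sets
\[
I_i=\{x\le t:K_{n-1}(x)=i,\ |\log(\rho/\theta)|\le3\delta\}.
\]
By \eqref{growlow}, $I_i$ has measure at most $18\delta t$. On $I_i$ we have $e_n\le2(\gamma_{i+1}-1)G_{n-1}(t)$, and $I_i$ is empty unless $\gamma_{i+1}\le\Gamma_n(t)$. Summing a geometric series by \eqref{sizes}, and using \eqref{growup},
\[
\sum_i\int_{I_i}e_n\le\frac{36\,\delta\,te_n(t)}{1-\bq}\le\frac{36(n+2)\delta}{1-\bq}\,d_n(t)=\frac{d_n(t)}{2(n+2)}.
\]
Therefore $d_{n+1}\le(1-\delta\frac{n+1}{n+2})d_n$. This gives \eqref{concave}, since $(n+1)(n+3)^2\ge(n+2)^3$.

As $R_m-1=d_m/F_{m-1}$, the first claim of the lemma follows. For the second, $h=h(n,1)$ satisfies $(n+3)h\le\delta_n$. By \eqref{growup} and \eqref{concave}, $d_{n+1}(1+h)\le(1+h)^{n+3}(1-\delta_n)d_n(1)<d_n(1)$. Since $F_n(1+h)\ge F_{n-1}(1)$, this proves \eqref{lag} at $t=1$.
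\end{proof}

\section{Long Flying Times}\label{sec:long}

For $k\ge2$ put $M_k=\eps_k^{-1/20}$. These numbers increase with $k$, are all large when $\eps$ is small, and satisfy $k\le C\log M_k$. Define the disjoint \emph{cones}
\[
W_k=\{(n,t):t\ge M_k^3,\ |n-kt|\le t/M_k\}.
\]
The \emph{core} of $W_k$ is the part where $|n-kt|<t/(2M_k)$. Alongside $(X_n)$ we shall prove the following.
\begin{description}
\item[$(L_n)$] Inequality \eqref{lag} holds for every $t\ge1$ such that $(n,t)$ lies in no core.
\end{description}

\begin{lem}\label{lem:cone}
Let $(n,t)\in W_k$ and assume $(L_m)$ for $m<n$. Then $\gamma_{k+1}<R_m(t)<\gamma_k$ for $m=n-1,n,n+1$. If $(n,t)$ is not in the core, then \eqref{lag} holds.
\end{lem}

\begin{proof}
Write $M=M_k$, and let
\begin{gather}
U_m=F_m-\gamma_kF_{m-1},\qquad V_m=F_m-\gamma_{k+1}F_{m-1},\nonumber\\
Q_m=\gamma_{k+1}U_m-U_{m+1}=\gamma_kV_m-V_{m+1}.\label{Qdef}
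\end{gather}
The quantity $Q_m$ is linear in $F$, and it is related to log-concavity by
\begin{equation}\label{QR}
Q_m=F_m(R_m-R_{m+1})+F_{m-1}(\gamma_k-R_m)(R_m-\gamma_{k+1}).
\end{equation}
For times $x\ge M$, let $\omega(x)$ stand for any quantity of absolute value at most $\exp(x-\eta x/k^2)$. Because $k\le C\log M$, this form is preserved, with a smaller $\eta$, under multiplication by a fixed power of $x$ or by $e^{Cx/M}$.

\medskip\noindent\emph{Step 1: a linear equation.}
Let $x\ge M$ and $|m-kx|\le3x/4$. By \eqref{Tb} and \eqref{Tc},
\begin{equation}\label{UV}
\begin{aligned}
-2\eps_ke^x\le U_m&\le|\omega(x)|,&\quad U_m&=\omega(x)\ \text{ if } m\le(k-\tfrac1{10})x,\\
V_m&\ge-|\omega(x)|,&\quad V_m&=\omega(x)\ \text{ if } m\ge(k+\tfrac1{10})x.
\end{aligned}
\end{equation}
The lower bound on $V_m$ also holds for all smaller $m\ge1$.

Now let $|m-kx|\le2x/3$. Then $|Q_m|\le C\eps_ke^x$, and $Q_m=\omega(x)$ if $|m-kx|\ge x/5$. Furthermore,
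\begin{align*}
c_jF_{m-j}-c_{j+1}F_{m-j-1}&\le\max\{U_{m-j},0\}&&(1\le j<k),\\
c_{j+1}F_{m-j-1}-c_jF_{m-j}&\le\max\{-V_{m-j},0\}&&(k\le j<m).
\end{align*}
Summing these gives
\begin{equation}\label{linear}
G_m=c_kF_{m-k}+\omega(x).
\end{equation}
Fix a smooth function $0\le\chi\le1$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $[-\frac12,\frac12]$. Put $Z_m(x)=\chi(m/x-k)Q_m(x)$, with $Z_m=0$ for $m\le0$. Since $Q_m=\omega(x)$ near the places where the cutoff varies,
\begin{equation}\label{Zeq}
Z_m'=c_kZ_{m-k}+E_m\qquad(m\in\mathbb Z,\ x\ge M),
\end{equation}
where $E_m(x)=\omega(x)$, and $E_m(x)=0$ for $|m-kx|>x$.

\medskip\noindent\emph{Step 2: the data at time $M$.}
In this step functions are evaluated at time $M$ unless stated otherwise. By \eqref{Ta} with $k-1$ in place of $k$, we have $F_m\ge e^M/3$ for $|m-kM|\le3M/4$. If $|m-kM|\le M/2$, then $m<n$ and $(m,M)$ lies in no cone, so $(L_m)$ applies. In particular $R_m>R_{m+1}$. The last term of \eqref{QR} is negative only if $U_m>0$ or $V_m<0$. Hence, by \eqref{UV},
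\begin{equation}\label{Zinit}
-|\omega(M)|\le Z_m(M)\le C\eps_ke^M\qquad\text{for all }m.
\end{equation}

We also need a positive term in each residue class modulo $k$. By \eqref{UV}, up to an error $e^{-M}\omega(M)$, the ratio $R_m$ equals $\gamma_k$ for $m-kM\in[-M/5,-M/10]$ and equals $\gamma_{k+1}$ for $m-kM\in[M/10,M/5]$. By \eqref{sizes}, $\gamma_k-\gamma_{k+1}\ge\eta\eps_k$. So each residue class contains an index $\ell$ with $|\ell-kM|\le M/4$ and $R_{\ell+1-k}-R_{\ell+1}\ge\eta\eps_k/M$. By \eqref{linear}, $\Gamma_{\ell+1}-R_{\ell+1}\ge\eta\eps_k/M$ as well.

Since $\Gamma_{\ell+1}$ is non-decreasing, \eqref{ode} shows that $R_{\ell+1}$ grows at rate at least $\eta\eps_k/M$ until it has closed half of this gap. With $h=h(\ell,M)\ge\eta(kM)^{-3}$, property $(L_\ell)$ gives
\[
R_\ell(M)-R_{\ell+1}(M)>R_{\ell+1}(M+h)-R_{\ell+1}(M)\ge\eta h\eps_k/M.
\]
By \eqref{QR},
\begin{equation}\label{Zmass}
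Z_\ell(M)\ge\eta k^{-3}M^{-4}\eps_ke^M.
\end{equation}

\medskip\noindent\emph{Step 3: solving the equation.}
For $|y-1|\le2/M$ let $w(m,x)=(c_k/y)^{m/k}e^{yx}$. Then
\begin{equation}\label{wsize}
|\log w(m,x)-x|\le Cx/M\qquad\text{for }|m-kx|\le x.
\end{equation}
Put $\tilde Z=Z/w$ and $\tilde E=E/w$. Equation \eqref{Zeq} becomes $\tilde Z_m'=y(\tilde Z_{m-k}-\tilde Z_m)+\tilde E_m$, so
\[
\tilde Z_m(x)=\EE\,\tilde Z_{m-kN_{y(x-M)}}(M)+\int_M^x\EE\,\tilde E_{m-kN_{y(x-v)}}(v)\,dv.
\]
Let $x\ge M^3$. The point probabilities of $N_{y(x-v)}$ are at most $C(1+x-v)^{-1/2}\le C(v/x)^{1/2}$. By \eqref{wsize}, $\sum_m|\tilde E_m(v)|\le e^{-\eta v/k^2}$. The integral is therefore at most $x^{-1/2}e^{-\sqrt M}$ in absolute value. The first term involves at most $M+1$ nonzero values, each with probability at most $Cx^{-1/2}$. Thus \eqref{Zinit} gives
\begin{equation}\label{Qup}
|Q_m(x)|\le CM\eps_k\,x^{-1/2}w(m,x)\qquad\text{for }|m-kx|\le x/4.
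\end{equation}

For a lower bound let $|m-kx|\le2x/M$, choose $y=m/(kx)$, and take $\ell\equiv m\pmod k$ as in \eqref{Zmass}. The integer $(m-\ell)/k$ is within $M\le\sqrt x$ of the mean of $N_{y(x-M)}$. By Stirling's formula it has probability at least $\eta x^{-1/2}$. The integral and the negative terms allowed by \eqref{Zinit} are of smaller order than its contribution, so
\begin{equation}\label{Qlow}
Q_m(x)\ge M^{-5}\eps_k\,x^{-1/2}w(m,x)\ge e^{x-Cx/M}.
\end{equation}
This dominates the terms $\omega(x)$ in \eqref{UV}. By \eqref{Qdef}, $U_{m+1}<0<V_m$. Hence
\begin{equation}\label{between}
\gamma_{k+1}<R_m(x)<\gamma_k\qquad\text{for }x\ge M^3,\ |m-kx|\le3x/(2M),
\end{equation}
which contains the first claim of the lemma.

\medskip\noindent\emph{Step 4: outside the core.}
Suppose $|n-kt|\ge t/(2M)$. Fix $y=n/(kt)$ and put $b=(c_k/y)^{1/k}$. Consider $|m-n|\le k$ and $t\le x\le t+1$.

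If $n<kt$, then $\gamma_{k+1}/b\le1-\eta/(k^2M)$. Iterate $U_m=\gamma_{k+1}U_{m-1}-Q_{m-1}$ down to the index $\lceil(k-\frac15)x\rceil$. The terms in $Q$ are bounded by a geometric series, by \eqref{Qup}. The end term is $\omega(x)$ by \eqref{UV}, and is absorbed by the second inequality in \eqref{Qlow}. We obtain
\[
|U_m(x)|\le Ck^2M^2\eps_k\,t^{-1/2}w(n,t).
\]
If $n>kt$, then $b\le1-\eta/(k^2M)$. Iterating $V_m=(Q_m+V_{m+1})/\gamma_k$ up to $\lfloor(k+\frac15)x\rfloor$ gives the same bound for $|V_m(x)|$.

Let $\gamma$ be $\gamma_k$ in the first case and $\gamma_{k+1}$ in the second, and put $\Omega=\eps_kt^{-1/2}w(n,t)/F_n(t)$. By \eqref{between}, $F_{m-1}(x)\ge F_n(t)/2$, so
\[
|R_m(x)-\gamma|\le M^3\Omega.
\]
It follows from \eqref{QR} and \eqref{Qlow} that
\[
R_n(t)-R_{n+1}(t)\ge M^{-5}\Omega-2\eps_kM^3\Omega\ge\tfrac12M^{-5}\Omega.
\]
On the other hand, \eqref{Gup} and \eqref{between} give $R_{n+1}'\le\Gamma_{n+1}-R_{n+1}\le2M^3\Omega$ on $[t,t+1]$. Since $h(n,t)\le t^{-3}\le M^{-9}$, the function $R_{n+1}$ rises by at most $2M^{-6}\Omega$ during the lag. This proves \eqref{lag}.
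\end{proof}

Outside the cones, either $R_n$ is nearly at rest or it has essentially passed the level $\gamma_2$.

\begin{lem}\label{lem:outside}
Let $n\ge1$, $t\ge1$ and $s=n+t$, and suppose $(n,t)$ lies in no cone. Then
\[
\Gamma_n\le(1+h_0s^{-4})R_n\qquad\text{or}\qquad\gamma_2-R_n\le\tfrac14h_0s^{-4}.
\]
\end{lem}

\begin{proof}
If $s\le M_2^4$, the second alternative follows from $\gamma_2-1\le2M_2^{-20}$. So assume $s>M_2^4$, which makes $s$ large. If $n\le3t/2$, the second alternative follows from \eqref{Td}, whose right side is then at most $e^{-\eta s}$.

Let $n>3t/2$, and let $j\ge3$ be the least index with $M_j^4\ge s$. Then $j\le C\log s$ and $\eps_j\le s^{-5}$.

Suppose first that $n\ge(j-\frac12)t$. Then $\PP((j-1)N_t\ge n-j)\le2e^{-\eta s/j^4}\le e^{-s^{1/3}}$. By \eqref{Ta} and \eqref{Tb} with $k=j-1$, we get $R_m\le\gamma_j+Ce^{-s^{1/3}}$ for $n-j<m<n$. So \eqref{Gup} gives $\Gamma_n\le1+3s^{-5}$, and the first alternative holds.

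Otherwise $|n-kt|\le t/2$ for some $2\le k<j$. Then $M_k<s^{1/4}$ and $t\ge s/(k+2)\ge M_k^3$. As $(n,t)\notin W_k$, we have $|n-kt|>t/M_k$. Let $\gamma=\gamma_k$ if $n<kt$, and $\gamma=\gamma_{k+1}$ if $n>kt$. For $n-k\le m\le n$, \eqref{Ta} gives $F_{m-1}\ge\frac12e^{t-\eps_kt}$. Then \eqref{Tb} and \eqref{Tc} give
\[
|R_m-\gamma|\le C\exp\{\eps_kt-\eta t/(kM_k)^2\}\le e^{-s^{1/3}}.
\]
By \eqref{Gup}, $\Gamma_n\le R_n+2e^{-s^{1/3}}$, and again the first alternative holds.
\end{proof}

\section{Proof of [B] and Interlacing for Accurate Missiles}\label{sec:B}

\begin{lem}\label{lem:main}
Properties $(L_n)$ and $(X_n)$ hold for all $n\ge1$.
\end{lem}

\begin{proof}
Assume both for smaller indices. It is enough to prove $(L_n)$. Indeed, $(X_n)$ then follows from Lemma~\ref{lem:short} for $t\le1$, from $(L_n)$ for $t\ge1$ outside the cores, and from Lemma~\ref{lem:cone} inside them.

The times at which $(n,t)$ lies in a cone form finitely many closed intervals, and the right endpoint of each lies outside the core. By Lemmas~\ref{lem:short} and~\ref{lem:cone}, \eqref{lag} holds at $t=1$ and at all points of the cones outside the cores, including these endpoints. So if $(L_n)$ fails, there is a time $t>1$, with $(n,t)$ in no cone, at which \eqref{lag} becomes an equality after holding just before. Put $s=n+t$, $h=h(n,t)$ and $\sigma=t+h$. Then
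\begin{equation}\label{touch}
R:=R_n(t)=R_{n+1}(\sigma),\qquad 0<\nu:=R_n'(t)\le(1-3h/s)\,R_{n+1}'(\sigma).
\end{equation}
We derive a contradiction in each of two cases.

\medskip\noindent\emph{Case 1: $\Gamma_n(t)\le(1+h/s)R$.}
We claim that $\Gamma_{n+1}(\sigma)\le\Gamma_n(t)$. For $n=1$ this is $\Gamma_2\le\gamma_1$. For $n\ge2$ let $i=K_{n-1}(t)$ and $m=n-i$. By Lemma~\ref{lem:merge}(a), $R_{m-1}(t)\ge\gamma_{i+1}$ and $R_m(t)<\gamma_i$. If $(m,t)$ were in the core of $W_k$, Lemma~\ref{lem:cone} would force $i=k$. Then $(n,t)\in W_k$, because $k\le t/(2M_k)$, and this is excluded. So $(L_m)$ applies. As $h\le h(m,t)$, it gives $R_{n+1-i}(\sigma)<R_m(t)<\gamma_i$. Parts (c) and (b) of Lemma~\ref{lem:merge} now give
\[
\Gamma_{n+1}(\sigma)\le\max\{\gamma_{i+1},R_m(t)\}=\Gamma_n(t),
\]
as claimed. Since $\lambda_n$ is non-increasing, \eqref{ode} yields
\[
R_{n+1}'(\sigma)=\lambda_n(\sigma)[\Gamma_{n+1}(\sigma)-R]\le\lambda_n(t)[\Gamma_n(t)-R]=\frac{\Gamma_n(t)}R\,\nu\le(1+h/s)\nu.
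\]
This contradicts \eqref{touch}.

\medskip\noindent\emph{Case 2: $\Gamma_n(t)>(1+h/s)R$.}
By \eqref{ode}, $\nu\ge h/(2s)$. By Lemma~\ref{lem:outside}, $\gamma_2-R\le h/(4s)\le\nu/2$. Write
\[
R_n'=G_n/F_{n-1}-R_n\lambda_{n-1}.
\]
The first term is non-increasing by Lemma~\ref{lem:basic}. The product $R_n\lambda_{n-1}$ lies in $[0,1]$, and it becomes non-decreasing when multiplied by $e^t$, because $R_n$, $G_{n-1}$ and $e^t/F_{n-1}$ are non-decreasing. Hence $R_n'(t+x)\le\nu+x$ for $x\ge0$, and
\[
R_n(\sigma)-R\le h\nu+h^2\le(h+2sh)\nu\le\nu/2.
\]
By \eqref{Gup} with $k=1$,
\[
R_{n+1}'(\sigma)\le\Gamma_{n+1}(\sigma)-R\le\max\{\gamma_2,R_n(\sigma)\}-R\le\nu/2,
\]
again contradicting \eqref{touch}.
\end{proof}

\begin{thm}\label{thm:B}
For each $\bq\in[1/2,1)$ there is an $\eps=\eps(\bq)>0$ such that, under \eqref{hyp1} and \eqref{hyp2}, {\rm[B]} holds for the Bomber for all $n$ and $t$. Moreover, for each $n$ there are times
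\[
0=t(n,n)<t(n,n-1)<\dots<t(n,1)<t(n,0)=\infty
\]
such that $K(n,t)=j$ exactly when $t(n,j)\le t<t(n,j-1)$, and these times interlace:
\begin{equation}\label{interlace}
t(n,j+1)<t(n+1,j+1)<t(n,j)\qquad(0\le j\le n-1).
\end{equation}
\end{thm}

\begin{proof}
Lemmas~\ref{lem:main} and~\ref{lem:merge}(b) give [B]. For $1\le j<n$ let $t(n,j)$ be the solution of $R_{n-j}(t)=\gamma_{j+1}$. By Lemma~\ref{lem:basic} it exists, is unique, and is positive. The first inequality in \eqref{interlace} says that $R_{n-j-1}$ reaches $\gamma_{j+2}$ before $R_{n-j}$ does, which follows from $(X_{n-j-1})$. The second says that $R_{n-j}$ reaches $\gamma_{j+2}$ before it reaches $\gamma_{j+1}$. The cases involving $t(n,n)$ or $t(n,0)$ are trivial. The description of $K(n,t)$ now follows from Lemma~\ref{lem:merge}(a).
\end{proof}

Relation \eqref{interlace} is the one that Bartroff and Samuel-Cahn (2011) obtained for the Invincible Fighter.

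\begin{cor}
Let $a(j)=1-q^j$. There is an absolute constant $q_0>0$ such that the conclusions of Theorem~\ref{thm:B} hold for all $0<q\le q_0$ and all $0\le u<1$. For each $0<q<1$ they also hold for all $u<1$ sufficiently close to one.
\end{cor}

\begin{proof}
Take $\bq=\max\{q,1/2\}$. Condition \eqref{hyp2} reads $(1-u)q\le\eps(\bq)$.
\end{proof}

\section{Counterexample to [B] for Concave Kill Probabilities}\label{sec:counter}

We now drop \eqref{hyp1} and \eqref{hyp2}. The next lemma shows that [B] forces a weak form of $(X_n)$.

\begin{lem}\label{lem:necessary}
Suppose {\rm[B]} holds. Then for $t>0$ and $j\ge2$,
\begin{equation}\label{weak}
R_m(t)>\gamma_j\quad\text{implies}\quad R_i(t)\ge\gamma_j\ \text{ for all }i\le m.
\end{equation}
\end{lem}

\begin{proof}
Let $z_n=n-K_n$. For $w<z$ the ratio $c_{n-w}/c_{n-z}$ decreases in $n$, so $z_n$ is non-decreasing; this is [C]. By [B], $z_n$ moves in steps of $0$ or $1$, starting from $z_1=0$. It is unbounded, since $z_n=z$ for all large $n$ would give $1<R_{z+1}<\gamma_{n-z}\to1$.

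Given $m\ge1$, let $n$ be the first index with $z_n=m$. Then $K_n=K_{n-1}=:k(m)$, and \eqref{compare} gives $\gamma_{k(m)+1}\le R_m<\gamma_{k(m)}$. By [B], $k(m)$ is non-decreasing in $m$, and \eqref{weak} follows.
\end{proof}

\begin{thm}\label{thm:counter}
For every $0\le u<1$ there is a strictly increasing, strictly concave sequence with $a(0)=0$ and $a(j)\to1$ for which {\rm[B]} fails for the Bomber with Poisson arrivals.
\end{thm}

\begin{proof}
Fix $u$ and suppose that [B] holds for all such sequences. For small $\beta\ge0$ consider
\[
c_0=u,\quad c_1=\frac{c_0+c_2}2,\quad c_2=1-2\beta,\quad c_3=1-\beta,\quad c_j=1\ \ (j\ge4).
\]
This concave sequence is the uniform limit, as $\xi\downarrow0$, of the admissible sequences
\begin{equation}\label{perturb}
(1-\xi)c_j+\xi\,[1-(1-u)2^{-j}].
\end{equation}
Changing every $c_j$ by at most $\xi$ changes $F_n(t)$ by at most $\xi te^t$. So \eqref{weak}, the weak monotonicity of $R_m$ in $t$, and the non-strict bounds \eqref{Gup}, \eqref{average}, \eqref{Ta}, \eqref{Tb} and $G_n\ge c_0F_n$ all hold for $c$. Below, constants depend only on $u$.

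We estimate the second differences $S_m=F_{2m}-2F_{2m-1}+F_{2m-2}$ in two incompatible ways. Let $j$ be an optimal salvo for stock $2m-1$. If $j$ is odd, then $S_m'\ge(c_{j+1}-2c_j+c_{j-1})F_{2m-1-j}=0$. If $j$ is even, then $S_m'\ge c_jS_{m-j/2}$. By induction, every $S_m$ is non-negative and non-decreasing. Also $S_1'=\max\{c_1F_1-c_2F_0,0\}$.

For $\beta=0$ let $t_0$ be the time at which $R_1=\gamma_2$. Then $S_1(t_0)=0$, so $R_2(t_0)=2-1/\gamma_2<\gamma_2$. Fix $t_0<t_1<t_2<t_3<b<t_4$ with $R_2(t_4)<\gamma_2$. For all small $\beta$ we then have $S_1(t_1)\ge\eta$ and $R_2<\gamma_2$ on $[0,t_4]$. By \eqref{weak}, $R_i\le\gamma_2$ there for all $i\ge2$.

Take $\beta=b^L/L!$, where the integer $L$ tends to infinity, and define the non-decreasing sequence
\[
\tau_m=\inf\{t:R_i(t)>\gamma_3\text{ for some }i\ge2m-1\}.
\]
If $\tau_m<t\le t_4$, then $R_i\ge\gamma_3$ for $i\le2m-1$ by \eqref{weak}, and $R_{2m}\le\gamma_2$. By \eqref{compare}, a salvo of two is optimal for stock $2m+1$. Hence
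\begin{equation}\label{chain}
S_{m+1}'\ge c_2S_m\qquad\text{on }(\tau_m,t_4].
\end{equation}
If $0<\tau_m\le t_4$, then by continuity $R_{2m}\le\gamma_3\le R_{2m-1}$ at time $\tau_m$. Hence
\begin{equation}\label{Ssmall}
S_m(\tau_m)=F_{2m-1}\Bigl(R_{2m}-2+\frac1{R_{2m-1}}\Bigr)\le e^{t_4}(\gamma_3-1)^2\le C\beta^2.
\end{equation}

Let $L'=\lceil0.9L\rceil$. We claim that, for large $L$,
\begin{equation}\label{locate}
\tau_{L'}\le t_1\qquad\text{and}\qquad t_3\le\tau_L\le t_4.
\end{equation}
When $\beta=0$, a bomber with $2m$ missiles that meets $m+1$ enemies must face one of them with at most one missile. So $e^t-F_{2m}\ge(1-c_1)t^{m+1}/(m+1)!$, while $e^t-F_{2m+2}\le\sum_{i>m+1}t^i/i!$ by \eqref{Ta}. Returning to $\beta>0$, for large $m$ and $t\in[t_1,t_4]$ we get
\[
F_{2m+2}-F_{2m}\ge\eta\,t^{m+1}/(m+1)!-C\beta.
\]
For $(m,t)=(L',t_1)$ and for $(m,t)=(L,t_4)$, the right side divided by $\beta$ tends to infinity. Then $R_{2m+1}R_{2m+2}>\gamma_3^2$, which gives the two upper bounds in \eqref{locate}. For $t\le t_3$ and $i\ge2L-1$, \eqref{Gup} and \eqref{Tb} with $k=2$ give $\Gamma_i\le\gamma_3+o(\beta)$ uniformly. By \eqref{average},
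\[
R_i-1\le(1-e^{-t_3})(\gamma_3-1+o(\beta))<\gamma_3-1.
\]
This gives the lower bound in \eqref{locate}.

By \eqref{locate}, the intervals $(\tau_{m-1},\tau_m]$ with $L'<m\le L$ cover $(t_2,t_3]$. Choose $m$ whose interval meets $(t_2,t_3]$ in an interval $J$ of length at least $(t_3-t_2)/L$. Integrate \eqref{chain} repeatedly over $(t_1,t_2)$ to pass from $S_1$ to $S_{L'}$, and then over $J$ to pass from $S_{L'}$ to $S_m$. This yields
\[
S_m(\tau_m)\ge\eta\,c_2^{m-1}\,\frac{(t_2-t_1)^{L'-1}}{(L'-1)!}\cdot\frac{|J|^{m-L'}}{(m-L')!}\ge\exp(-1.1\,L\log L-CL).
\]
But $\beta^2\le\exp(-2L\log L+CL)$, so this contradicts \eqref{Ssmall} for large $L$.
\end{proof}

\noindent{\bf Remark.} The proof shows that [B] fails for one of the sequences \eqref{perturb}, and each of these satisfies \eqref{hyp1} for some $\bq<1$. Since $u$ may be arbitrarily close to one, the constant $\eps$ in Theorem~\ref{thm:B} cannot be chosen independently of $\bq$. Whether [B] holds for Bernoulli missiles with every $q$ and $u$ is not decided here. By Theorem~\ref{thm:counter}, a proof would have to use more about $1-q^j$ than its concavity.

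\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item Bartroff, J. (2011). A proof of the Bomber problem's spend-it-all conjecture. \emph{Sequential Analysis} 30, 52--57.
\item Bartroff, J., Goldstein, L., Rinott, Y. and Samuel-Cahn, E. (2010a). On optimal allocation of a continuous resource using an iterative approach and total positivity. \emph{Advances in Applied Probability} 42, 795--815.
\item Bartroff, J., Goldstein, L. and Samuel-Cahn, E. (2010b). The spend-it-all region and small time results for the continuous Bomber problem. \emph{Sequential Analysis} 29, 275--291.
\item Bartroff, J. and Samuel-Cahn, E. (2011). The Fighter problem: optimal allocation of a discrete commodity. \emph{Advances in Applied Probability} 43, 121--130.
\item Berestycki, H. and Nirenberg, L. (1991). On the method of moving planes and the sliding method. \emph{Boletim da Sociedade Brasileira de Matem\'atica} 22, 1--37.
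\item Derman, C., Lieberman, G. J. and Ross, S. M. (1975). A stochastic sequential allocation model. \emph{Operations Research} 23, 1120--1130.
\item Kamihigashi, T. (2017). 41 counterexamples to property (B) of the discrete time bomber problem. \emph{Annals of Operations Research} 248, 579--588.
\item Klinger, A. and Brown, T. A. (1968). Allocating unreliable units to random demands. In \emph{Stochastic Optimization and Control} (H. Karreman, ed.), 173--209. Wiley, New York.
\item Samuel, E. (1970). On some problems in operations research. \emph{Journal of Applied Probability} 7, 157--164.
\item Simons, G. and Yao, Y.-C. (1990). Some results on the bomber problem. \emph{Advances in Applied Probability} 22, 412--432.
\item Weber, R. (2013). ABCs of the bomber problem and its relatives. \emph{Annals of Operations Research} 208, 187--208.
\end{list}

\end{document}
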